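# Active Learning Reduces the Cost of Replicability Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is ρ-replicable if two runs with independent data and shared randomness return the same hypothesis with probability at least 1−ρ. Passive learners need a number of labels polynomial in 1/ρ, and the known active learners use as many. We show that active learning makes this dependence polylogarithmic for every class of bounded Littlestone dimension, using polynomially many unlabeled examples and no assumption on the disagreement coefficient. In the realizable setting, for VC dimension $d$ and any fixed $\alpha>0$, our algorithm requests $\tilde O(d/\varepsilon+d^{2+\alpha})$ labels. The first term is the worst-case cost of learning without replicability. We also prove that $\Omega(\log(1/\rho))$ labels are necessary when the unlabeled pool is polynomial. The exponential saving persists under bounded noise. In the agnostic setting, the same tools give a bound free of the disagreement coefficient.

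## 1 Introduction

Unlabeled examples are often cheap while labels require an expert. Active learning exploits this by letting the algorithm decide which examples are labeled. Its usual benefit is a better dependence on the target error ε, and that benefit is available only for favorable classes and distributions.

Replicability (Impagliazzo et al., 2022) is a second source of label cost. It asks that another team, using the published random seed and its own data, obtain exactly the same model. Passive learners pay for this with a polynomial factor in 1/ρ, and with a dependence on the class that goes beyond its VC dimension.

Hira, Kau and Sorrell (2024) asked whether active learning can reduce this overhead. For a finite class $C$ with disagreement coefficient Θ, their RepliCAL algorithm uses about $\Theta\log^2|C|/\rho^2$ labels. This improves the dependence on ε but retains the passive overhead $\log^2|C|/\rho^2$. They expected their bounds to be nearly tight, and they asked for guarantees in terms of the Littlestone dimension.

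We show that the overhead itself can be almost entirely removed, even for classes on which active learning gives no improvement in ε.

### 1.1 Our Results

Let $d$ and $L$ be the VC and Littlestone dimensions of $C$, and let δ be the failure probability. Fix $\alpha\in(0,1]$. The notation $\tilde O$ hides constants depending on α and fixed powers of $\log\frac{L}{\varepsilon\delta\rho}$. Since $L\le\log_2|C|$, the size of the class enters our label bounds only through $\log\log|C|$.

| Realizable learner | Labels, up to logarithms |
|---|---|
| Passive, not replicable | $d/\varepsilon$ |
| Passive, replicable (Bun et al., 2023) | $\log^2\lvert C\rvert/(\varepsilon\rho^2)$ |
| RepliCAL (Hira et al., 2024) | $\Theta\log^2\lvert C\rvert/\rho^2$ |
| **Theorem 1** | $d/\varepsilon+d^{2+\alpha}$ |

Theorem 1 uses $\mathrm{poly}(L,1/\varepsilon,1/\delta,1/\rho)$ unlabeled examples. Some classes need order $d/\varepsilon$ labels even without replicability (Hanneke and Yang, 2015). So for $\varepsilon\le d^{-1-\alpha}$, replicability increases the worst-case label complexity by only a polylogarithmic factor.

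Theorem 2 gives classes of constant VC dimension on which passive learners need $\Omega(1/\rho)$ labels, however many unlabeled examples they have. On the same classes, active learners with a polynomial pool need $\Omega(\log(1/\rho))$ labels. Thus the improvement in ρ is exponential, and no larger improvement is possible.

Theorem 3 extends the polylogarithmic dependence on 1/ρ to bounded noise. Theorem 4 gives $\tilde O\big(d/\varepsilon+d^2(1+\nu/\varepsilon)^2/\rho^2\big)$ labels in the agnostic setting with optimal error at most ν.

**Main idea.** With a polynomial pool, two runs may have no example in common, so they cannot ask the same questions. The standard remedy is to perturb the hypotheses' errors with shared randomness and output the minimizer. Gaps of size ρ occur with probability about ρ, and resolving them by estimation costs $\mathrm{poly}(1/\rho)$ labels.

We never use labels to resolve small gaps. When two hypotheses are nearly tied, either is acceptable, and the runs only need to agree on one. We therefore call the replicable learner recursively on the region where the two disagree. It returns a *surrogate* for the target, and the tie is decided against the surrogate using unlabeled data. The recursive call may meet ties of its own. However, its label cost does not grow with the depth, and the calls form a subcritical branching process. Polylogarithmically many calls then suffice with probability 1−ρ.

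### 1.2 Related Work

Hira et al. (2024) is the closest work. For passive realizable learning, Larsen et al. (2026) prove a lower bound of $\tilde\Omega(\log^{3/2}|C|/\varepsilon)$. Zhang (2026) shows that with an unknown marginal, the worst-case dependence on both $\log|C|$ and $1/\rho$ is quadratic.

Hopkins et al. (2025) let the two runs *share* unlabeled examples and obtain $\tilde\Theta(d^2/(\varepsilon\rho)^2)$ labels for agnostic learning. Our runs share no data. Hopkins et al. (2024) spend extra samples only near ties, which reduces $1/\rho^2$ to $1/\rho$ in expectation. For private learning, unlabeled data is known to reduce the label cost to the VC dimension (Beimel et al., 2015). Without replicability, Hanneke (2025) removed the disagreement coefficient from the leading agnostic term.

Several of our ingredients are borrowed:

- Replicable selection by correlated sampling from the exponential mechanism (McSherry and Talwar, 2007), with hypotheses weighted by their frequency in lists, appears in Ghazi et al. (2021).
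- Building a cover by running a learner on all labelings of a sample follows Alon et al. (2019) and Hopkins et al. (2022).
- Chen and Ghahramani (2016) treat Gumbel-max sampling as best-arm identification. Our shortlist routine adapts median elimination (Even-Dar et al., 2002) to that view.
- Evaluating a canonical answer through a small random recursion tree is in the spirit of Nguyen and Onak (2008).

The new elements are the recursive tie-breaking on disagreement regions and the sampling scheme that keeps the leading term at $d/\varepsilon$.

### 1.3 Organization

Section 2 fixes the model. Section 3 treats realizable learning and Section 4 treats noisy labels. Section 5 lists open questions. The appendices contain a table of symbols and all proofs.

## 2 Background

### 2.1 Active Learning Theory

Let $C\subseteq\{0,1\}^X$ have VC dimension $d\ge1$ and Littlestone dimension $L\ge d$. Following Ghazi et al. (2021), we take $X$ finite, and no bound depends on $|X|$. A finite class on any domain reduces to this case by merging points that no concept distinguishes.

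For a distribution $D$ on $X\times\{0,1\}$, let $\mathrm{err}(h)=\Pr_D[h(x)\ne y]$. An active learner sees the unlabeled parts of $m$ independent examples, called the *pool*, and adaptively requests at most $q$ of their labels. With probability $1-\delta$ it must output some $h:X\to\{0,1\}$ with $\mathrm{err}(h)\le\min_{c\in C}\mathrm{err}(c)+\varepsilon$. The output need not belong to $C$, and running time is not restricted.

We consider three settings:

- **Realizable:** $y=c(x)$ for some $c\in C$.
- **β-bounded noise:** $\Pr[y\ne c(x)\mid x]\le(1-\beta)/2$ for some $c\in C$ and all $x$.
- **Agnostic:** $\min_{c\in C}\mathrm{err}(c)\le\nu$ for a known ν.

### 2.2 Replicability in Learning

A learner is *ρ-replicable* in a setting if, for every $D$ in that setting, two runs with independent examples and the same random string return the same hypothesis with probability at least $1-\rho$.

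We use the following form of the pseudo-global stability theorem for Littlestone classes.

**Fact 1** (Ghazi et al., 2021). *For every $\eta\in(0,1)$ there is a passive learner $P$ using $n=(2L/\eta)^{O(1)}$ examples with the following property. For every realizable $D$, with probability at least $1/2$ over the seed $r$, some hypothesis $h_r$ satisfies $\mathrm{err}(h_r)\le\eta$ and $\Pr_{S\sim D^n}[P(S;r)=h_r]\ge1/2$.*

This is our only use of the finiteness of $X$. Our proofs apply on a countable domain whenever a learner as in Fact 1 is available. See Kalavasis et al. (2023) for replicable learning on such domains.

## 3 Replicable Active Realizable Learning

### 3.1 Algorithm

Let $\varepsilon,\delta,\rho\in(0,1/2)$. Replacing ρ by $\min\{\rho,\delta\}$, we assume $\rho\le\delta$. For a sufficiently large constant $A=A(\alpha)$, set

$$\ell=\Big\lceil A\ln\frac{L}{\varepsilon\rho}\Big\rceil,\qquad H=d\ell,\qquad B=6H,\qquad \tau=3\ell,\qquad k=4\tau,$$

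$$\gamma=\frac1{10k^2H^{\alpha/2}},\qquad \kappa=\Big\lceil\frac{2B}\gamma\Big\rceil,\qquad J=\Big\lceil\frac{2\ln(100/\rho)}{\alpha\ln H}\Big\rceil,$$

$$w_0=\lceil B/\varepsilon\rceil,\qquad \eta=\frac1{w_0\kappa^J},\qquad \xi=\frac{\rho\gamma}{1200\tau^2}.$$

For large $A$ we have $J\le\ell$, $\ln H\le\ell$ and $\kappa\le H^4$. Also, any fixed polynomial in $H$ times $e^{-\ell}$ is at most $\rho/100$. The bound on κ gives

$$1/\eta\le w_0H^4(100/\rho)^{8/\alpha}.\tag{1}$$

**Candidates.** Draw $\lceil\log_2(100/\rho)\rceil$ shared seeds for the learner $P$ of Fact 1. For an unlabeled sample $U$ of size $n$, let $\mathrm{List}(U)$ be the set of outputs of $P$ over all these seeds and all labelings of $U$ by concepts in $C$. Define

$$f(h)=\Pr_U[h\in\mathrm{List}(U)],\qquad G=\{h:f(h)\ge\tfrac1{16}\},\qquad \pi(h)=10B\max\{0,\tfrac12-f(h)\}.$$

The algorithm computes empirical frequencies $\hat f$ from $O(HB^2/\xi^2)$ independent lists. It sets $\hat G=\{h:\hat f(h)\ge3/8\}$ and defines $\hat\pi$ from $\hat f$ by the same formula. This uses no labels. Two runs may obtain different sets $\hat G$, but the penalty π makes the difference irrelevant.

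**Tasks and scores.** A *task* $v=(R,w)$ consists of a region $R\subseteq X$ and a positive integer weight $w$. It defines a measure and a loss,

$$\mu_v(\mathcal E)=w\Pr_D[x\in R,\ (x,y)\in\mathcal E],\qquad \mathrm{loss}_v(h)=\mu_v(h(x)\ne y).$$

Tasks are arranged in a tree of depth $J$ with root $(X,w_0)$. A node $(R,w)$ of depth less than $J$ has one child for each unordered pair $\{h,h'\}$ of distinct hypotheses, namely

$$\big(R\cap\{x:h(x)\ne h'(x)\},\ \kappa w\big).$$

The shared string supplies an independent standard exponential variable $E_{v,h}$ for every node $v$ and hypothesis $h$. The *score* of $h$ at $v$ is

$$s_v(h)=\mathrm{loss}_v(h)+\pi(h)+\ln E_{v,h}.$$

If the target is replaced by a surrogate $z$, the difference $s_v(h)-s_v(h')$ becomes

$$M_v(h,h';z)=\mu_v(h\ne z)-\mu_v(h'\ne z)+\pi(h)-\pi(h')+\ln\frac{E_{v,h}}{E_{v,h'}}.$$

This quantity can be estimated without labels.

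**Selection.** The routine Shortlist, given in Appendix B.3, returns a set containing all the hypotheses of nearly minimal score, with estimates of their scores. The *top cycle* of a tournament is the smallest nonempty set whose members beat all nonmembers. Fix an ordering of all hypotheses.

> **Algorithm 1.** Select$(v,W)$, where $W$ bounds the total mass of $\mu_v$.
>
> 1. $(V,\hat s)\leftarrow$ Shortlist$(v,W)$.
> 2. Sort $V$ by increasing $\hat s$. Let $\hat K$ be the initial segment ending at the first gap larger than $2\gamma$, or all of $V$ if there is none.
> 3. For each pair $\{h,h'\}\subseteq\hat K$:
>    - Let $v'$ be the corresponding child of $v$, and set $z\leftarrow$ Select$(v',2\kappa B)$.
>    - Estimate $M_v(h,h';z)$ to within $3\xi$, using $\hat\pi$ and fresh unlabeled examples.
>    - Declare that $h$ beats $h'$ if the estimate is negative, and that $h'$ beats $h$ otherwise.
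> 4. Return the first hypothesis, in the fixed ordering, of the top cycle of $\hat K$.

The learner computes $\hat G$ and $\hat\pi$ and returns Select$(\text{root},w_0)$. It halts with an arbitrary output if a step is undefined, if it reaches depth $J$, or if it would exceed the budgets in Theorem 1.

### 3.2 Theoretical Analysis

**Theorem 1.** *Fix $\alpha\in(0,1]$ and let $\rho\le\delta$. Every class of VC dimension $d$ and Littlestone dimension $L$ has a ρ-replicable active learner in the realizable setting with label complexity*

$$O\Big(\frac{d\,\ell^3}{\varepsilon}+d^{2+\alpha}\ell^{12}\Big),\qquad \ell=O_\alpha\Big(\log\frac L{\varepsilon\rho}\Big),$$

*and pool size $\mathrm{poly}(L/\varepsilon)\cdot\rho^{-O(1/\alpha)}$.*

The proof rests on four lemmas. The first shows that the candidate set is small and contains a good hypothesis.

**Lemma 1.** *Fix $c\in C$. Except with probability $\rho/50$, both of the following hold.*

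*(a) $|G|\le e^H$, and some $h^\circ\in G$ has $\pi(h^\circ)=0$ and $\Pr[h^\circ(x)\ne c(x)]\le\eta$. This event depends only on the seeds.*

*(b) $\{h\in G:\pi(h)\le B\}\subseteq\hat G\subseteq G$, and $|\hat\pi-\pi|\le\xi$ on $G$.*

Fix seeds satisfying (a) for the target $c$. Every task in the tree has weight at most $1/\eta$, so $\mathrm{loss}_v(h^\circ)\le1$.

For a fixed task and $h\in G$, let $p_h\propto e^{-\mathrm{loss}(h)-\pi(h)}$ with $\sum_{h\in G} p_h=1$, and put $T_h=E_h/p_h$. The $T_h$ are independent exponentials with rates $p_h$, and $\ln T_h-s(h)$ does not depend on $h$. Call $h$ a *leader* if $T_h\le\tau$. Call the task *regular* if:

- **(R1)** $\min_hT_h\le\tau/e$;
- **(R2)** $|\{h:T_h\le t\}|\le4t$ for all $t\ge\tau$, so in particular there are at most $k$ leaders;
- **(R3)** every leader satisfies $\mathrm{loss}(h)+\pi(h)\le\mathrm{loss}(h^\circ)+3H\le B$.

**Lemma 2.** *A task with $\mathrm{loss}(h^\circ)\le B-3H$ is regular except with probability $4e^{-\ell}$. For every $t>0$, its two smallest scores differ by at most $t$ with probability at most $t$.*

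The next lemma bounds the cost of one call. It does not use realizability.

**Lemma 3.** *Let $B\ge6H$, $\gamma\le1$ and $\xi\le\gamma/20$. Assume the conclusions of Lemma 1, and let $v=(R,w)$ be a regular task of total mass at most $W$. Except with probability $O(H\ell e^{-\ell})$, Shortlist returns a set $V\subseteq G$ containing all leaders, and estimates satisfying*

$$\big|(\hat s(h)-\hat s(h'))-(s(h)-s(h'))\big|\le\gamma\qquad\text{for all }h,h'\in V,$$

*using $O(\ell W\log H+\ell^2B^2/\gamma^2)$ labels and $\mathrm{poly}(w,B,1/\gamma)$ examples.*

We now define the hypothesis that both runs will return. Sort $G$ by $s_v$, and let $K_v$ be the initial segment ending at the first gap larger than $3\gamma$, or all of $G$ if there is none. Define $Y_v$ from the leaves upward:

- At depth $J$, let $Y_v$ minimize $s_v$.
- At smaller depth, say that $h$ beats $h'$ if $M_v(h,h';Y_{v'})<0$, where $v'$ is the child indexed by $\{h,h'\}$. Let $Y_v$ be the first element of the top cycle of this tournament on $K_v$.

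Exact ties have probability zero. Each $Y_v$ depends only on $D$ and the shared randomness.

Let $\mathcal T$ be the subtree obtained by starting from the root and including, below each included node $v$, the children indexed by pairs in $K_v$.

**Lemma 4.** *Except with probability $\rho/25$ over the exponential variables:*

*(a) $\mathcal T$ has at most $k^2J$ nodes and depth less than $J$;*

*(b) every $v\in\mathcal T$ is regular, and $K_v$ consists of leaders;*

*(c) $|M_v(h,h';Y_{v'})|>3\xi$ for all $v\in\mathcal T$ and distinct $h,h'\in K_v$.*

Appendix B.5 combines these lemmas to show that Algorithm 1 stays inside $\mathcal T$ and returns $Y_{\rm root}$.

### 3.3 Comparison to Passive Learning and a Lower Bound

**Theorem 2.** *Let $p\ge1$ be an integer, let $\rho\le1/(40p)$, and put $N=\lfloor(10p\rho)^{-1/2}\rfloor$. There is a class with VC dimension at most $p+2$ and $\log|C|=O(p\log(1/\rho))$ for which the following holds. Consider any ρ-replicable realizable learner with $\varepsilon=1/4$ and $\delta=1/10$, even one that knows the marginal distribution.*

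*(a) If it receives the labels of its first $q$ examples only, then $q\ge1/(80\rho)$.*

*(b) If it is active, then $q\ge\frac12\log_2N-1$ or $m\ge\frac12N^{p/2}$.*

Without replicability, $O(p)$ labels suffice for this class. For fixed $p$, Theorem 1 learns it with $\mathrm{polylog}(1/\rho)$ labels, so part (a) is an exponential separation. For any fixed $t$, taking $p>4t$ in part (b) shows that a pool of size $(L/\rho)^t$ forces $\Omega(\log(1/\rho))$ labels.

When Θ is small, a simple combination with CAL also recovers the usual gain in ε. Let $m$ be the pool size in Theorem 1. With $\tilde O(\Theta d)$ labels and polynomially many examples, CAL finds a hypothesis of error at most $\rho/(10m)$ with probability $1-\rho/10$ (Hanneke, 2014, Chapter 5). Use that hypothesis to answer every label request of our learner on a fresh pool. Except with probability $\rho/5$ all the answers are correct, so the proof in Appendix B.5 still gives ρ-replicability. The total is $\tilde O(\Theta d)$ labels, compared with about $\Theta\log^2|C|/\rho^2$ for RepliCAL.

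## 4 Replicable Active Learning with Noise

### 4.1 Algorithms

Under bounded noise we keep Algorithm 1 and measure losses against $c(x)$ rather than $y$. Shortlist is replaced by empirical risk minimization on the region of the task.

In the agnostic setting we call Shortlist once, with tolerance $\gamma=\rho/100$, and output the hypothesis with the smallest estimated score.

### 4.2 Theoretical Analysis

**Theorem 3.** *Fix $\alpha\in(0,1]$. Under β-bounded noise there is a ρ-replicable active learner with label complexity*

$$\tilde O\Big(\frac{d^{2+\alpha}}{\beta^2}\Big(d+\frac1\varepsilon\Big)\Big)$$

*and pool size $\mathrm{poly}(L,1/\varepsilon,1/\delta,1/\rho,1/\beta)$. Here $\tilde O$ also hides powers of $\log(1/\beta)$.*

**Theorem 4.** *In the agnostic setting there is a ρ-replicable active learner with label complexity*

$$\tilde O\Big(\frac d\varepsilon+\frac{d^2}{\rho^2}\Big(1+\frac\nu\varepsilon\Big)^2\Big)$$

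*and pool size $\mathrm{poly}(L,1/\varepsilon,1/\delta,1/\rho)$.*

Both are proved in Appendix C.

### 4.3 Comparison to Earlier Agnostic Bounds

The ReplicA² algorithm of Hira et al. (2024) uses about $\Theta^2\log^2|C|\,(1+\nu/\varepsilon)^2/\rho^2$ labels. Theorem 4 removes $\Theta^2$ and replaces $\log|C|$ by $d$, at the price of an additive $d/\varepsilon$.

The factor $1/\rho^2$ cannot be removed under arbitrary noise. Learning the better label of a single noisy point is the coin problem, which requires $\Omega(1/\rho^2)$ flips (Impagliazzo et al., 2022; Hopkins et al., 2024).

## 5 Conclusions and Future Work

For realizable learning and bounded noise, active queries move the polynomial cost of replicability from the labels to the unlabeled pool. This holds for every class of bounded Littlestone dimension.

Three questions remain. We do not know whether the additive $d^{2+\alpha}$ can be removed with a polynomial pool, which would give $\tilde O(d/\varepsilon)$ labels at every accuracy. We have not optimized the power of $\log(1/\rho)$, and our lower bound gives only the first power. Finally, our algorithms enumerate exponentially many hypotheses, and efficient versions for concrete classes would be valuable.

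## References

- N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
- A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. SODA 2015.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable. STOC 2023.
- Y. Chen, Z. Ghahramani. Scalable discrete sampling as a multi-armed bandit problem. ICML 2016.
- E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT 2002.
- B. Ghazi, R. Kumar, P. Manurangsi. User-level private learning via correlated sampling. arXiv:2110.11208, 2021.
- S. Hanneke. Theory of disagreement-based active learning. Foundations and Trends in Machine Learning, 2014.
- S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS 2025.
- S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
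- R. Hira, D. Kau, J. Sorrell. The cost of replicability in active learning. arXiv:2412.09686, 2024.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT 2022.
- M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.
- M. Hopkins, R. Impagliazzo, C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
- A. Kalavasis, A. Karbasi, S. Moran, G. Velegkas. Statistical indistinguishability of learning algorithms. arXiv:2305.14311, 2023.
- K. G. Larsen, M. E. Mathiasen, C. Pabbaraju, C. Svendsen. The sample complexity of replicable realizable PAC learning. arXiv:2602.19552, 2026.
- P. Massart, É. Nédélec. Risk bounds for statistical learning. Annals of Statistics, 2006.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
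- H. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. FOCS 2008.
- G. Zhang. Strictly replicable realizable learning: unknown marginals, finite-class interpolation, and the cost of shared randomness. arXiv:2610.26944, 2026.

## Appendix A. Symbols

| Symbol | Meaning |
|---|---|
| $\ell$, $H$ | logarithmic factor; bound on $\ln\lvert G\rvert$ |
| $G$, $\pi$, $h^\circ$ | candidates; their penalty; a good unpenalized candidate |
| $\mu_v$, $s_v$ | measure and score of task $v$ |
| $\tau$, $k$, $B$ | leader threshold; bounds on the number and the loss of leaders |
| $\gamma$, $\xi$ | tolerances for labeled and unlabeled estimates |
| $\kappa$, $J$ | growth of the weight per level; depth bound |
| $K_v$, $Y_v$ | nearly tied hypotheses at $v$; canonical answer at $v$ |

## Appendix B. Replicable Active Realizable Learning

We use the Chernoff bound in the following form. A sum of independent indicators with mean at most $t$ exceeds $2t$ with probability at most $e^{-t/3}$. If its mean is at least $t$, it is at most $t/2$ with probability at most $e^{-t/8}$.

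### B.1 Proof of Lemma 1

By Sauer's lemma, every list has at most $N_0=\lceil\log_2(100/\rho)\rceil(n+1)^d$ elements. Hence $\sum_hf(h)\le N_0$ and $|G|\le16N_0$. By Fact 1 and (1),

$$\ln(n+1)=O\Big(\frac1\alpha\Big(\ln\frac L{\varepsilon\rho}+\ln\ell\Big)\Big).$$

This is at most $\ell/2$ for large $A$, and therefore $16N_0\le e^{d\ell}=e^H$.

Apply Fact 1 to the marginal of $D$ labeled by $c$. Except with probability $\rho/100$, one of the seeds has a hypothesis $h^\circ$ as described there. It appears in $\mathrm{List}(U)$ with probability at least $1/2$, so $h^\circ\in G$ and $\pi(h^\circ)=0$. This proves (a).

Let $N_1=O(HB^2/\xi^2)$ be the number of lists, with a large enough constant. Hoeffding's inequality and a union bound give $|\hat f-f|\le\xi/(10B)\le1/40$ on $G$, except with probability $e^{-\ell}$. Then $|\hat\pi-\pi|\le\xi$ on $G$. Moreover, $\pi(h)\le B$ implies $f(h)\ge2/5$, and so $h\in\hat G$.

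For $h\notin G$ we have $8ef(h)/3<1/2$. The binomial tail bound gives

$$\Pr[\hat f(h)\ge3/8]\le\big(8ef(h)/3\big)^{3N_1/8}\le16f(h)\,2^{-3N_1/8}.$$

The sum over $h\notin G$ is at most $16N_02^{-3N_1/8}\le e^{-\ell}$. This proves (b). ∎

### B.2 Proof of Lemma 2

The minimum of the $T_h$ is a standard exponential, so (R1) fails with probability $e^{-\tau/e}\le e^{-\ell}$.

The count $|\{h:T_h\le t\}|$ is a sum of independent indicators with mean at most $t$. It is therefore at most $2t$ for all $t=2^i\tau$, $i\ge0$, except with probability $\sum_ie^{-2^i\ell}\le2e^{-\ell}$. Monotonicity in $t$ gives (R2).

If $\mathrm{loss}(h)+\pi(h)>\mathrm{loss}(h^\circ)+3H$, then $p_h\le p_h/p_{h^\circ}<e^{-3H}$. So (R3) fails with probability at most $|G|\tau e^{-3H}\le e^{-\ell}$.

Finally, the gap between the two smallest scores exceeds $t$ with probability

$$\sum_h\Pr\Big[e^tT_h<\min_{h'\ne h}T_{h'}\Big]=\sum_h\frac{p_he^{-t}}{p_he^{-t}+1-p_h}\ge e^{-t}\ge1-t.\qquad∎$$

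### B.3 Proof of Lemma 3

We omit the subscript $v$. Let $r:X\to[0,\bar r]$, where $\bar r$ is an integer. To *sample at rate $r$* means to draw $w\bar r$ fresh examples and to request the label of each one with $x\in R$, independently with probability $r(x)/\bar r$. For every function ψ,

$$\mathbb E\sum_{\text{queried }(x,y)}\psi(x,y)=\int\psi\,r\,d\mu.\tag{2}$$

The number of requests is $O(\int r\,d\mu+\ell)$, except with probability $e^{-\ell}$. Shortlist has three steps.

**Step 1: discard hypotheses with large loss.** Sample at rate 1, and let $V$ consist of the $h\in\hat G$ that make at most $2B$ mistakes. By (R3) and Lemma 1(b), all leaders belong to $\hat G$ and have loss at most $B$. Except with probability $|G|e^{-B/3}\le e^{-\ell}$, the set $V$ contains all leaders and all its members have loss at most $4B$.

Fix a reference hypothesis $g\in V$ for the rest of the routine. For every $h\in V$ we have $\mu(h\ne g)\le8B$ and

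$$\mathrm{loss}(h)-\mathrm{loss}(g)=\mu(h\ne g)-2U(h),\qquad U(h):=\mu\big(h(x)=y\ne g(x)\big).\tag{3}$$

**Step 2: halve $V$ while $|V|\ge32e\tau$.** In each round, let $\varphi(x)$ be the fraction of $h\in V$ with $h(x)\ne g(x)$, and set

$$u=\ln\frac{|V|}{32\tau}\ge1,\qquad\lambda=\frac{20\ell}u,\qquad\omega=\frac{2000\lambda B}u,\qquad r(x)=2\lambda+\omega\varphi(x).$$

Sample at rate $r$ and form the deliberately optimistic estimate

$$\hat U(h)=\sum_{\substack{\text{queried }(x,y)\\h(x)=y\ne g(x)}}\Big(\frac1{r(x)}+\frac\lambda{r(x)^2}\Big).$$

From $O(w^2H)$ unlabeled examples, compute $\hat\mu(h\ne g)$ to within $1/20$ for all $h\in V$. This fails with probability at most $e^{-\ell}$. Keep the $\lfloor|V|/2\rfloor$ hypotheses with the smallest values of

$$\hat S(h)=\hat\mu(h\ne g)-2\hat U(h)+\hat\pi(h)+\ln E_h.$$

By (3), this is an estimate of $S(h)=s(h)-\mathrm{loss}(g)$. The terms $\hat\mu$ and $\hat\pi$ together contribute an error of at most $1/10\le u/10$.

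We show that the leaders survive. Put $\sigma^2(h)=\int_{h=y\ne g}r^{-1}d\mu$. Each drawn example contributes $t+t^2$ to $\lambda\hat U(h)$, where $t$ equals $0$ or $\lambda/r(x)\le1/2$. By (2), the expectations of $t$ sum to $\lambda U(h)$, and those of $t^2$ sum to $\lambda^2\sigma^2(h)$. On $[0,1/2]$ we have $e^{-t-t^2}\le1-t$ and $e^{t+t^2}\le1+t+3t^2$. By independence,

$$\mathbb E\,e^{-\lambda\hat U(h)}\le e^{-\lambda U(h)},\qquad \mathbb E\,e^{\lambda\hat U(h)}\le e^{\lambda U(h)+3\lambda^2\sigma^2(h)}.$$

Since $\lambda u/20=\ell$, each of the inequalities

$$\hat U(h)\ge U(h)-\frac u{20},\qquad \hat U(h)\le U(h)+3\lambda\sigma^2(h)+\frac u{20}\tag{4}$$

fails with probability at most $e^{-\ell}$. The first has no variance term. So, except with probability $ke^{-\ell}$, every leader has $\hat S(h)\le S(h)+u/5$.

Now set aside three subsets of $V$, each of size at most $|V|/8$.

1. The hypotheses with $T_h\le\tau e^u$. By (R2) there are at most $4\tau e^u=|V|/8$.
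2. The hypotheses with $\sigma^2(h)>32B/\omega$. The average of $\sigma^2$ over $V$ is $\int_{g\ne y}(\varphi/r)\,d\mu\le4B/\omega$, so Markov's inequality applies.
3. The hypotheses violating the second inequality in (4). By Markov's inequality there are at most $|V|/8$, except with probability $8e^{-\ell}$.

Every remaining $h$ has $3\lambda\sigma^2(h)\le u/20$, and hence $\hat S(h)\ge S(h)-3u/10$. Its true score exceeds that of every leader by more than $u$, so its estimate exceeds that of every leader. The leaders are therefore among the lowest $3|V|/8\le\lfloor|V|/2\rfloor$ estimates, and they survive.

The expected number of labels in a round is

$$\int r\,d\mu\le2\lambda W+8B\omega=O\Big(\frac{\ell W}u+\frac{\ell B^2}{u^2}\Big).$$

The value $u$ lies in $[1,H]$ and falls by at least $\ln2$ per round. Hence there are $O(H)$ rounds, $\sum1/u=O(\log H)$, and $\sum1/u^2=O(1)$. Step 2 uses $O(\ell W\log H+\ell B^2)$ labels and fails with probability $O(H\ell e^{-\ell})$.

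**Step 3: estimate the remaining scores.** Now $|V|=O(\ell)$. Sample at rate $r=\Theta(B\ell/\gamma^2)$ on $\bigcup_{h\in V}\{h\ne g\}$ and at rate 0 elsewhere. This union has μ-mass $O(\ell B)$, so the cost is $O(\ell^2B^2/\gamma^2)$ labels.

Estimate $\mathrm{loss}(h)-\mathrm{loss}(g)$ by the difference of the mistake counts divided by $r$. This estimate is unbiased, its summands are bounded by $1/r$, and its variance is at most $8B/r$. With a large enough constant in $r$, Bernstein's inequality bounds its error by $\gamma/4$, except with probability $e^{-\ell}$ for each $h$.

Add $\hat\pi(h)+\ln E_h$ to obtain $\hat s(h)$. Then $|\hat s(h)-S(h)|\le\gamma/2$ on $V$, which gives the claimed accuracy. Every rate used is polynomial in $B$ and $1/\gamma$, which gives the bound on the number of examples. ∎

### B.4 Proof of Lemma 4

First, $K_v$ consists of leaders whenever $v$ is regular. The first $\min\{|K_v|,k+1\}$ members of $K_v$ have scores within $3\gamma k\le1$ of the minimum, so they are leaders by (R1). There are at most $k$ leaders, so $|K_v|\le k$ and all of $K_v$ is covered.

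Call $v$ *tied* if $|K_v|\ge2$. By Lemma 2 this has probability at most $3\gamma$. An untied node has no children in $\mathcal T$, and a regular tied node has at most $k^2/2$.

Let $\mathcal T'$ be the set of nodes of $\mathcal T$ all of whose proper ancestors are regular. The event $v\in\mathcal T'$ depends only on the exponential variables at the proper ancestors of $v$. Hence

$$\mathbb E|\mathcal T'|\le\sum_{j\ge0}(3\gamma k^2/2)^j\le2.$$

**Part (b).** By independence and Lemma 2, some node of $\mathcal T'$ is irregular with probability at most $8e^{-\ell}$. If none is, then $\mathcal T=\mathcal T'$ and (b) holds.

**Part (c).** Fix a node $v$ of depth less than $J$. Condition on the variables at its proper descendants, which fixes every $Y_{v'}$.

For distinct $h,h'\in G$ we have $\Pr[T_h\le\tau]\le p_h\tau$. Given $T_h$, the quantity $M_v(h,h';Y_{v'})$ equals a constant minus $\ln T_{h'}$. The density of $\ln T_{h'}$ on $(-\infty,\ln\tau]$ is at most $p_{h'}\tau$. So the probability that both are leaders and $|M_v|\le3\xi$ is at most $6\xi\tau^2p_hp_{h'}$.

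Summing over pairs gives $6\xi\tau^2$. This event is independent of $v\in\mathcal T'$, so it occurs somewhere in $\mathcal T'$ with probability at most $12\xi\tau^2\le\rho/100$.

**Part (a).** Reveal the nodes of $\mathcal T$ and their variables in breadth-first order. Each revealed node is tied with conditional probability at most $3\gamma$. The probability that at least $J$ of the first $k^2J$ nodes are tied is at most

$$\binom{k^2J}{J}(3\gamma)^J\le(3ek^2\gamma)^J\le H^{-\alpha J/2}\le\frac\rho{100}.$$

Suppose this does not occur and (b) holds. Then these nodes have at most $(J-1)k^2/2$ children in total. If $\mathcal T$ had more than $k^2J$ nodes, they would have at least $k^2J$ children. So $|\mathcal T|\le k^2J$, and $\mathcal T$ has fewer than $J$ tied nodes. A node of depth $J$ would have $J$ tied ancestors, so the depth is less than $J$. ∎

### B.5 Proof of Theorem 1

Assume the conclusions of Lemmas 1 and 4. Call an estimation step *successful* if it is a call to Shortlist satisfying the conclusions of Lemma 3, or an estimate of $M_v$ with error at most $3\xi$. For the latter, $\hat\pi$ contributes error at most $2\xi$. Hoeffding's inequality bounds the remaining error by ξ, except with probability $e^{-\ell}$, using $O(w^2\ell/\xi^2)$ unlabeled examples.

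**The recursion stays in $\mathcal T$.** Consider a call at $v\in\mathcal T$ whose shortlist is successful. Then $K_v\subseteq V$. Every $h'\in V\setminus K_v$ has a true score more than $3\gamma$ above that of every $h\in K_v$, so $\hat s(h')-\hat s(h)>2\gamma$. It follows that $\hat K\subseteq K_v$, and all recursive calls are at nodes of $\mathcal T$.

The mass bound passed to these calls is valid. By (R3), the child indexed by two leaders $h,h'$ has total mass

$$\kappa\,\mu_v(h\ne h')\le\kappa\big(\mathrm{loss}_v(h)+\mathrm{loss}_v(h')\big)\le2\kappa B.\tag{5}$$

This bound does not depend on the depth.

Up to the first unsuccessful step, the run therefore makes at most $k^2J$ calls, and each satisfies the hypotheses of Lemma 3. By a union bound, all steps are successful except with probability $O(k^2JH\ell e^{-\ell})\le\rho/100$. Assume they are.

**Every call at $v$ returns $Y_v$.** Let $h,h'\in K_v$ be distinct, let $v'$ be their child, and put $z=Y_{v'}$. Since $z\in K_{v'}$ is a leader at $v'$, we have $\mathrm{loss}_{v'}(z)\le B$. Replacing $c$ by $z$ affects the comparison only at points where $h\ne h'$ and $z\ne c$. Thus

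$$\big|M_v(h,h';z)-(s_v(h)-s_v(h'))\big|\le2\mu_v(h\ne h',\,z\ne c)=\frac2\kappa\,\mathrm{loss}_{v'}(z)\le\gamma.\tag{6}$$

If $h\in\hat K$ and $h'\in K_v\setminus\hat K$, then $\hat s(h')-\hat s(h)>2\gamma$, and so $s_v(h')-s_v(h)>\gamma$. By (6), $h$ beats $h'$ in the tournament defining $Y_v$. Every member of $\hat K$ thus beats every member of $K_v\setminus\hat K$. Consequently the top cycle of $K_v$ equals the top cycle of the subtournament on $\hat K$.

Now argue by induction from the deepest calls upward. The recursive calls return the surrogates $Y_{v'}$. By Lemma 4(c), every estimate of $M_v$ has the correct sign. The algorithm therefore constructs exactly the subtournament on $\hat K$, and it returns $Y_v$.

**Accuracy and replicability.** The failure probabilities sum to less than $\rho/10$. Outside these events the output is $Y_{\rm root}$, which is a leader and so has error at most $B/w_0\le\varepsilon$. Since $Y_{\rm root}$ does not depend on the examples, two runs agree with probability at least $1-\rho$.

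**Labels.** The root call has $W=O(H/\varepsilon)$. Every other call has $W=O(H^2/\gamma)$ by (5). There are $O(\ell^3)$ calls, and $\gamma^{-2}=O(\ell^4H^\alpha)$. Lemma 3 gives a total of

$$O\Big(\frac{\ell H\log H}\varepsilon+\ell^3\cdot\frac{\ell^2H^2}{\gamma^2}\Big)=O\Big(\frac{d\ell^3}\varepsilon+d^{2+\alpha}\ell^{12}\Big).$$

**Pool.** Every weight is at most $1/\eta$, so the number of examples is polynomial in $L$, $H$, $1/\xi$ and $1/\eta$. By (1), this is $\mathrm{poly}(L/\varepsilon)\rho^{-O(1/\alpha)}$. ∎

### B.6 Proof of Theorem 2

Write $[N]=\{0,\dots,N-1\}$ and put $M=pN^2$, so that $1/(40\rho)\le M\le1/(10\rho)$. Let the marginal be uniform on $X=[N]^p\times[M]$. For $u\in[N]^p$ and $\theta\in\{0,\dots,2M\}$, define

$$c_{u,\theta}(a,j)=\mathbf 1[\langle a,u\rangle+j<\theta].$$

These are halfspaces in $\mathbb R^{p+1}$, so the VC dimension is at most $p+2$. There are at most $N^p(2M+1)$ of them. Call $\langle a,u\rangle+j$ the *level* of $(a,j)$.

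Draw $u$ uniformly, together with a shared seed and two independent pools. Let $F(\theta)$ and $F'(\theta)$ be the two outputs when the target is $c_{u,\theta}$.

Since $c_{u,0}\equiv0$ and $c_{u,2M}\equiv1$, accuracy gives $F(0)\ne F(2M)$ with probability at least $0.8$. In that case let $\theta^*$ be the first value with $F(\theta^*)\ne F(\theta^*+1)$. The two corresponding targets differ only at points of level $\theta^*$.

Let $\mathcal E$ be the event that $\theta^*$ exists and that some point whose label the second run can see has level $\theta^*$. If $\theta^*$ exists and $\mathcal E$ fails, then $F'(\theta^*)=F'(\theta^*+1)$. The runs then disagree at $\theta^*$ or at $\theta^*+1$. By replicability,

$$0.8-\Pr[\mathcal E]\le\sum_\theta\Pr[F(\theta)\ne F'(\theta)]\le(2M+1)\rho\le0.3.$$

So $\Pr[\mathcal E]\ge1/2$.

(a) The second run's $q$ labeled points are independent of $(u,\theta^*)$. Each has level $\theta^*$ with probability at most $1/M$. Hence $q\ge M/2\ge1/(80\rho)$.

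(b) Given the seed and its pool, each run is a binary decision tree of depth at most $q$. The tree mentions fewer than $2^q$ points and does not depend on $(u,\theta)$. The first tree must mention a point of level $\theta^*$. So $\mathcal E$ implies that the two trees mention points of equal level.

The two pools contain points with the same vector $a$ with probability at most $m^2/N^p$. Two fixed points with different vectors $a$ have equal levels with probability at most $1/N$ over $u$. Therefore

$$\frac{m^2}{N^p}+\frac{4^q}N\ge\frac12.$$

One of the two terms is at least $1/4$, which is the claim. ∎

## Appendix C. Replicable Active Learning with Noise

### C.1 Proof of Theorem 3

Take $\ell=\lceil A\ln\frac L{\varepsilon\rho\beta}\rceil$ and redefine $\mathrm{loss}_v(h)=\mu_v(h\ne c)$. Lemmas 1, 2 and 4 do not involve observed labels, so they still hold. Appendix B.5 uses labels only through Shortlist. It therefore suffices to provide another routine with the accuracy guarantee of Lemma 3.

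We use the following standard bound (Massart and Nédélec, 2006). Under β-bounded noise, an empirical risk minimizer $\hat c$ over a class of VC dimension at most $d$, computed on $N$ examples, has excess error $O\big((d\ln N+\ell)/(\beta N)\big)$ with probability at least $1-e^{-\ell}$. Its distance from $c$ is at most $1/\beta$ times its excess error.

For a task $(R,w)$, sample at an integer rate $r=\Theta(H/(\beta^2\gamma))$. Let $\hat c\in C$ minimize the number of mistakes on the queried points. Apply the bound above with $N=wr$, the class $\{h\mathbf 1_R:h\in C\}$, and the labels $y\mathbf 1_R(x)$. This problem also has β-bounded noise, and $\ln(wr)\le\ell$ for large $A$. With a large enough constant in $r$, we get

$$\mu_v(\hat c\ne c)=O\Big(\frac H{\beta^2r}\Big)\le\frac\gamma8.$$

From unlabeled examples, estimate $\mu_v(h\ne\hat c)$ to within $\gamma/8$ for all $h\in\hat G$. Return $V=\hat G$ and

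$$\hat s(h)=\hat\mu_v(h\ne\hat c)+\hat\pi(h)+\ln E_{v,h}.$$

Then $V$ contains all leaders and $|\hat s-s_v|\le\gamma/2$ on $V$, as required.

A call costs $O(rW+\ell)$ labels. The root costs $O\big(H^2/(\varepsilon\beta^2\gamma)\big)$. By (5), each of the $O(\ell^3)$ other calls costs $O\big(H^3/(\beta^2\gamma^2)\big)$. Summing gives the stated bound, and the pool remains polynomial. ∎

### C.2 Proof of Theorem 4

Keep ℓ, $H$, τ and $k$ as in Section 3.1, and set

$$w=\lceil4H/\varepsilon\rceil,\qquad\eta=1/w,\qquad B=w\nu+6H,\qquad\gamma=\rho/100,\qquad\xi=\gamma/20.$$

Let $c\in C$ attain the optimal error $\nu^*\le\nu$. The proof of Lemma 1 applies to $c$ with these parameters. For the single task $(X,w)$ it gives

$$\mathrm{loss}(h^\circ)\le w\nu^*+1\le B-3H.$$

By Lemma 2, except with probability $4e^{-\ell}+\gamma$, the task is regular and its two smallest scores differ by more than γ. By Lemma 3, except with a further probability $O(H\ell e^{-\ell})$, the minimizer of $\hat s$ on $V$ is the minimizer $Y$ of $s$ on $G$.

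The total failure probability is below $\rho/2$, and $Y$ depends only on $D$ and the shared randomness. This proves replicability. By (R1), $Y$ is a leader, so (R3) gives

$$\mathrm{err}(Y)\le\nu^*+\frac{3H+1}w\le\nu^*+\varepsilon.$$

By Lemma 3 with $W=w$, the number of labels is

$$O\Big(\ell w\log H+\frac{\ell^2B^2}{\rho^2}\Big)=O\Big(\frac{d\ell^3}\varepsilon+\frac{d^2\ell^4}{\rho^2}\Big(1+\frac\nu\varepsilon\Big)^2\Big).$$

The number of examples is polynomial in $L$, $1/\varepsilon$ and $1/\rho$. ∎
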